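# ACCELERATED ITERATIVE HARD THRESHOLDING FOR NOISY MATRIX COMPLETION WITH A VANISHING SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyze iterative hard thresholding (IHT) on data that are far from low-rank. The $n\times n$ input is an incoherent signal of bounded rank plus i.i.d. sub-Gaussian noise of at least comparable spectral norm. Entries are observed with a fixed probability, and the fitted rank $r$ is any fixed integer. We prove that, with high probability, a relative gap of order $n^{-2/3-\epsilon}$ after the $r$-th singular value of the zero-filled matrix suffices for two conclusions. First, the least squares problem has exactly one local minimizer without unusually large entries. Second, IHT converges to it linearly from the zero-filled matrix under every momentum rule with values in $[0,1]$. We determine the local rate and show that the first SVD supplies an asymptotically optimal constant momentum. When $r$ exceeds the number of detectable signal components and none of the components is critical, the gap condition holds with probability tending to one. The rescaled rate then follows a gap of the Airy process, and momentum shortens the time scale of convergence from $n^{2/3}$ to $n^{1/3}$ iterations.

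*Index Terms*— Noisy matrix completion, iterative hard thresholding, Nesterov's Accelerated Gradient, random matrices.

## 1. INTRODUCTION

Suppose that a matrix $A\in\mathbb R^{n\times n}$ is observed on a set of entries $\mathcal S$. A basic way to fill in the rest is to solve

$$\min_X\ \sum_{(i,j)\in\mathcal S}(X_{ij}-A_{ij})^2\quad\text{s.t. }\operatorname{rank}(X)\le r.\tag{1}$$

IHT with unit step size, also called Hard-Impute, alternates between truncating an SVD and restoring the observed entries [2, 3]. If $A$ has rank exactly $r$, its local rate is $1-\sigma^2$ for a parameter $\sigma$ that depends on the solution [4, 5]. Vu and Raich [1] showed that Nesterov momentum improves this to $1-\sigma$, and they proposed adaptive restart [6] because $\sigma$ is unknown. They closed by asking what happens when the input is noisy and far from every low-rank matrix.

Later guarantees rely on a clear separation between signal and noise. The analyses in [7, 8] concern recovery of a matrix of rank $r$. Those in [9, 10] allow noise, provided it is small relative to the $r$-th singular value of the signal. Spurious local minima were ruled out for a regularized low-rank problem in [11]. For general positive semidefinite data, [12] bounds the error of local minima without proving uniqueness. Keshavan and Montanari [13] use the noise scaling of the present paper, but analyze the spectral initialization. Tuzhilina and Hastie [14] apply momentum to weighted low-rank approximation and note that the convex guarantee does not extend to the rank constraint.

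The separation disappears as soon as $r$ exceeds the number of components that stand out from the noise. Problem (1) must then choose among singular values spaced $n^{-2/3}$ apart, while the direct bound on the effect of missing entries is $n^{-1/2}$. A perturbation argument in norm cannot even show that the Hessian is positive. We know of no earlier uniqueness or linear convergence theorem for (1) in this regime.

We treat this regime for square matrices, a fixed sampling probability, and a bounded-rank signal at the scale of the noise. We make three contributions.

(i) Under an observable gap condition that permits gaps smaller than $n^{-2/3}$, we show that (1) has exactly one local minimizer without unusually large entries.

(ii) Under the same condition, we prove that the unit-step algorithms of [1] converge to it from their own initialization, and we obtain the optimal constant momentum from the data.

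(iii) For noncritical signals and an overestimated rank, we verify the gap condition and find the limit law of the rate.

The main tool is a decoupling estimate between the sampling pattern and the singular vectors of the zero-filled matrix.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product, and $\bar X=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$. The matrix $X_{\mathcal S}$ agrees with $X$ on $\mathcal S$ and vanishes elsewhere. The rank-$r$ truncated SVD is $\mathcal P_r$.

**Definition 1 (Model).** *Fix $p\in(0,1)$, integers $r\ge1$ and $r_0\ge0$, and $L>0$. Let $\epsilon>0$ be a sufficiently small absolute constant. The data are*

$$A=M+\sqrt{p/n}\,W.$$

*The deterministic matrix $M$ has rank at most $r_0$ and norm at most $L$. Its unit singular vectors for nonzero singular values have entries bounded by $n^{-1/2+\epsilon}$. The entries of $W$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one. Each entry belongs to $\mathcal S$ with probability $p$, independently of everything else.*

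The case $M=0$ is allowed. A matrix of fixed rank captures a vanishing fraction of $\|A\|_F^2$ in this model.

**Definition 2.** *Let $Z=A_{\mathcal S}/p=\sum_a z_au_av_a^T$ be an SVD with $z_1\ge z_2\ge\cdots$. Set*

$$X^\circ=\mathcal P_r(Z),\qquad \gamma=z_r-z_{r+1},\qquad \theta=\frac{z_{r+1}}{z_r},\qquad \sigma^2=\frac{p(1-\theta)}{1-p\theta}.$$

*The gap condition is $\gamma\ge n^{-2/3-\epsilon}$.*

**Definition 3.** *A matrix is flat if all its entries have absolute value at most $n^{-0.99}$.*

The root mean square entry of $X^\circ$ has order $1/n$, so flatness permits entries a factor $n^{0.01}$ above this scale.

Constants $c,C>0$ may depend on the fixed parameters, but not on $n$. We write $a\lesssim b$ if $a\le Cn^{C'\epsilon}b$ for an absolute constant $C'$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. Throughout, $n$ is large.

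**Algorithm 1** IHT with momentum [1]

1. $X^{(0)}=Y^{(0)}=A_{\mathcal S}$
2. **for** $k=1,2,\ldots$ **do**
3. $\quad X^{(k)}=\mathcal P_r(Y^{(k-1)})$
4. $\quad Y^{(k)}=A_{\mathcal S}+[X^{(k)}+\beta_k(X^{(k)}-X^{(k-1)})]_{\mathcal S^c}$

Plain IHT has $\beta_k=0$. The adaptive restart method of [1] uses $\beta_k=(t-1)/(t+2)$, with a counter $t$ that is reset to one when the loss increases. For constant momentum, the *local rate* at a fixed point is the spectral radius of the linearized iteration.

## 3. BACKGROUND

### 3.1. Exactly low-rank data

**Theorem 1.** *(Rephrased from [1, 4]) Let $A$ have rank $r$. Let $\sigma_0$ be the smallest singular value of the projection from matrices supported on $\mathcal S^c$ to the normal space of the rank-$r$ manifold at $A$. If $\sigma_0>0$, plain IHT has local rate $1-\sigma_0^2$ at $A$. The best constant momentum is $(1-\sigma_0)/(1+\sigma_0)$, with local rate $1-\sigma_0$.*

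For noisy data we need the expansion of $\mathcal P_r$ at a matrix of higher rank [19, 20]. Suppose that $Y=\sum_a y_au_av_a^T$ has bounded norm and $y_r-y_{r+1}\ge c$. Then $\|\mathcal P_r(Y+N)-\mathcal P_r(Y)\|_F\le C\|N\|$ for small $\|N\|$, and $\mathcal P_r$ has bounded second derivative near $Y$. Its derivative fixes $u_av_b^T$ for $a,b\le r$ and annihilates it for $a,b>r$. For $b\le r<a$, it acts by

$$u_av_b^T\pm u_bv_a^T\ \longmapsto\ \frac{u_av_b^T\pm u_bv_a^T}{1\mp y_a/y_b}.\tag{2}$$

### 3.2. The edge of the noise spectrum

For $\zeta=E+\mathrm i\eta$ with $\eta>0$, let $m(\zeta)$ be the root of $m^2+\zeta m+1=0$ with positive imaginary part. For $2\le E\le C$ and $\eta\le1$, we have $|m|\asymp1$ and $\operatorname{Im}m\asymp\eta/\sqrt{E-2+\eta}$.

**Theorem 2.** *(Rephrased from [15–18]) Let $H\in\mathbb R^{n\times n}$ have independent centered entries of variance $1/n$, with $\sqrt nH_{ij}$ uniformly sub-Gaussian. Let $h_1\ge h_2\ge\cdots$ be its singular values, and fix $\delta>0$.*

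*(a) Uniformly over deterministic unit vectors $x,y$, $1\le E\le C$ and $n^{-0.9}\le\eta\le1$, w.o.p.*

$$\big|x^T\big((\bar H-\zeta)^{-1}-mI\big)y\big|\le n^\delta\Big(\sqrt{\frac{\operatorname{Im}m}{n\eta}}+\frac1{n\eta}\Big).$$

*(b) For each fixed $j$, w.o.p. $|h_j-2|\le n^{-2/3+\delta}$.*

*(c) Any fixed number of the variables $(2n)^{2/3}(h_j-2)$ converge jointly in law to the points $\mathfrak a_1>\mathfrak a_2>\cdots$ of the GOE Airy point process.*

## 4. ACCELERATING IHT ON NOISY DATA

All results below concern the model of Definition 1. Proofs are in the appendices.

### 4.1. The limit point

**Theorem 3.** *W.o.p., the gap condition implies that problem (1) has exactly one flat local minimizer $\hat X$. It has rank $r$ and satisfies $\|\hat X-X^\circ\|_F\le n^{-1/7}$.*

Local minimality refers to (1) itself, with no penalty or added constraint. We do not compare $\hat X$ with distant matrices that are not flat, so we do not claim global optimality.

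### 4.2. Convergence and the choice of momentum

**Theorem 4.** *There are $c>0$ and $K=O(\log n)$ such that, w.o.p., the gap condition implies the following for Algorithm 1.*

*(a) For every sequence $\beta_k\in[0,1]$, even one chosen from the data,*

$$\|X^{(k)}-\hat X\|_F\le(1-c\sigma^2)^{k-K}\qquad(k\ge K).$$

*(b) For $\beta_k=(1-\sigma)/(1+\sigma)$,*

$$\|X^{(k)}-\hat X\|_F\le(1-c\sigma)^{k-K}\qquad(k\ge K).$$

*(c) The local rate at $\hat X$ is $1-(1+o(1))\sigma^2$ for plain IHT. It is $1-(1+o(1))\sigma$ both for the momentum in (b) and for the best constant momentum in $[0,1]$.*

Part (a) covers adaptive restart. The momentum in (b) requires only $p$ and two singular values of $Y^{(0)}$. Thus the parameter that is unknown in [1] is available here after the first SVD.

### 4.3. Decoupling the sampling pattern

Let $\xi_{ij}=p^{-1}\mathbf 1\{(i,j)\in\mathcal S\}-1$. After division by $2p$ and removal of a constant, the objective of (1) is

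$$f(X)=f_0(X)+\tfrac12\langle\xi\circ X,X\rangle,\qquad f_0(X)=\tfrac12\|X-Z\|_F^2.\tag{3}$$

The second term is governed by the form

$$Q(u,u',v,v')=\sum_{i,j}\xi_{ij}u_iu'_iv_jv'_j.$$

On vectors in $\mathbb R^{2n}$, $Q$ uses the row halves of its first two arguments and the column halves of its last two. For $\kappa\ge1$, let $\mathcal V_\kappa$ be the span of the vectors $(u_a,v_a)$ with $z_a\ge2-(\kappa/n)^{2/3}$. Call $(u_a,v_a)$ and its halves *leading* if $a\le2r+1$. Set $C_0=L+4$.

**Theorem 5.** *W.o.p., $z_1\le C_0-1$, $z_{2r+1}\ge2-n^{-2/3+\epsilon}$, $\|\xi\|\le C\sqrt n$, and the following hold.*

*(a) For all $\kappa_l\ge1$ and unit vectors $x_l\in\mathcal V_{\kappa_l}$,*

$$\|x_l\|_\infty\lesssim\sqrt{\kappa_l/n},\qquad |Q(x_1,x_2,x_3,x_4)|\lesssim\sqrt{\kappa_1\kappa_2\kappa_3\kappa_4}/n.$$

*(b) If two arguments are leading and the other two are arbitrary unit vectors, then $|Q|\lesssim n^{-1/3}$.*

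*(c) For all $x_l\in\mathbb R^{2n}$ and $E_l\in[2,C_0]$,*

$$|Q(x_1,x_2,x_3,x_4)|\lesssim n^{-3/4}\prod_{l=1}^4\big(\|x_l\|+\sqrt n\,\|(\bar Z-E_l)x_l\|\big).$$

For continuous noise, $Z$ determines $\xi$ completely. Nevertheless, on leading vectors (a) gives the bound $1/n$ that an independent pattern would give. Part (c) covers approximate singular vectors with residual $n^{-1/2}$, and its bound is still below the spacing $n^{-2/3}$.

## 5. LARGE-SCALE RATES

**Theorem 6.** *Suppose that the singular values $s_1\ge s_2\ge\cdots$ of $M$ do not depend on $n$ and that none equals $1$. Let $r_+$ be the number that exceed $1$. Put $g(s)=s+1/s$ for $s>1$ and $g(s)=2$ otherwise.*

*(a) If $r\le r_+$ and $s_r>s_{r+1}$, then $\theta\to g(s_{r+1})/g(s_r)<1$ in probability.*

*(b) If $r>r_+$ and $j=r-r_+$, then in distribution*

$$n^{2/3}\sigma^2\longrightarrow 2^{-5/3}\frac p{1-p}\,(\mathfrak a_j-\mathfrak a_{j+1}).$$

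*In both cases the gap condition holds with probability tending to one.*

In case (b), the local rate of plain IHT is $1-\Theta_{\mathbb P}(n^{-2/3})$. The accelerated method has local rate $1-\Theta_{\mathbb P}(n^{-1/3})$ and reaches accuracy $\delta\le1/2$ in $O_{\mathbb P}(n^{1/3}\log(1/\delta))$ iterations. Edge gaps play a similar role for eigenvalue algorithms on fully observed matrices [24].

## 6. CONCLUSION AND FUTURE WORK

In the model of Definition 1, the square-root acceleration of [1] survives when the data are far from low-rank and the spectral gap is as small as $n^{-2/3-\epsilon}$. Several questions remain: sampling probabilities that tend to zero, signals much stronger than the noise, the gap condition at critical signal strength, and global optimality of $\hat X$. For adaptive restart we proved convergence, but only with the unaccelerated bound.

## APPENDIX A. PROOF OF THEOREM 5

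### A.1. Resolvent bounds

Define

$$H_{ij}=\frac{Z_{ij}-M_{ij}}{\sqrt{1+nM_{ij}^2(1-p)/p}}.$$

Theorem 2 applies to $H$. The pairs $(\xi_e,H_e)$, indexed by entries $e=(i,j)$, are independent. Since $|M_e|\lesssim1/n$,

$$\mathbb E\xi_e=0,\qquad|\xi_e|\le C,\qquad|\mathbb E\,\xi_eH_e|\lesssim1/n.\tag{4}$$

The standard norm bound for matrices with independent centered sub-Gaussian entries gives, w.o.p., $\|\xi\|\le C\sqrt n$ and $\|Z-M-H\|\lesssim1/n$. Theorem 2(b) and Weyl's inequalities give the stated bounds on $z_1$ and $z_{2r+1}$, as well as $z_{r_0+1}\le2+n^{-2/3+\epsilon}$.

Call $\zeta$ *admissible* if $E\in[2,C_0]$, $\eta\le1$ and $\kappa(\zeta):=n\eta\operatorname{Im}m\ge n^\epsilon$. This forces $\eta\ge cn^{-2/3}$. Put $R=(\bar M+\bar H-\zeta)^{-1}$ and $P=\eta R$, so that $\|P\|\le1$. We claim that w.o.p., for all coordinates $\alpha,\alpha'$,

$$R_{\alpha\alpha'}=m\delta_{\alpha\alpha'}+o(1),\qquad\|Pe_\alpha\|^2\lesssim\kappa(\zeta)/n,\qquad\|Re_\alpha\|^2\lesssim\eta^{-1/2}.\tag{5}$$

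Write $\bar M=\Theta D\Theta^T$, with $D$ real, diagonal and invertible and $\Theta^T\Theta=I$. With $R_H=(\bar H-\zeta)^{-1}$,

$$R=R_H-R_H\Theta(D^{-1}+\Theta^TR_H\Theta)^{-1}\Theta^TR_H.$$

By Theorem 2(a), the middle matrix before inversion has imaginary part at least $\frac12\operatorname{Im}m$. Each row of $R_H\Theta$ has squared norm $\lesssim\operatorname{Im}m/(n\eta)$. Hence the entries of $R-R_H$ are $\lesssim1/(n\eta)$. Now (5) follows from Theorem 2(a) and the identity $\|Re_\alpha\|^2=\operatorname{Im}R_{\alpha\alpha}/\eta$.

All resolvent bounds in this appendix hold simultaneously for all admissible parameters, by a union bound over a polynomially fine grid.

### A.2. The main estimate

For admissible $\zeta_1,\ldots,\zeta_4$, define the tensor

$$T=\sum_e\xi_eF_e,\qquad F_e=P_1e_i\otimes P_2e_i\otimes P_3e_j\otimes P_4e_j.$$

Here $i$ is a row coordinate and $j$ a column coordinate of $\mathbb R^{2n}$. Since $P_l^T=P_l$,

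$$Q(P_1y_1,\ldots,P_4y_4)=T(y_1,\ldots,y_4).\tag{6}$$

We also view $T$ as a matrix, grouping factors $1,3$ against factors $2,4$.

**Lemma 1.** *W.o.p., $\|T\|_F\lesssim n^{-1}\prod_l\kappa(\zeta_l)^{1/2}$. If every $\eta_l$ equals $n^{-1/2+\epsilon}$, then also $\|T\|\lesssim n^{-3/4}$.*

*Proof.* We use recursive moment estimates in the style of [21, 22]. The recursion closes because the derivatives of $T$ are controlled by slices of $T$ itself.

*Step 1: varying one entry.* Work on the event that (5) holds and $\max_e|H_e|\lesssim n^{-1/2}$. Set

$$\phi=n^{-2}\prod_l\kappa(\zeta_l)^{1/2},\qquad b=\max_l\eta_l^{-1/4}\le Cn^{1/6}.$$

Replace $H_e$ by a real number $t$ with $|t|\le|H_e|$. The rank-two update formula gives

$$P_l(t)=(I-R_lB_l(t))P_l=P_l(I-B_l(t)R_l).\tag{7}$$

The matrix $B_l(t)$ is supported on $\{i,j\}^2$ and has norm $\lesssim n^{-1/2}$. Its first two derivatives are bounded.

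By the second expression in (7), $P_l(t)e_i$, $P_l(t)e_j$ and their first two derivatives are bounded combinations of $P_le_i$ and $P_le_j$. Therefore $\|F_e^{(s)}(t)\|_F\lesssim\phi$ for derivatives of order $s\le2$.

Let $T_e(t)=\sum_{e'\ne e}\xi_{e'}F_{e'}(t)$ and $\Delta_e(t)=T_e(t)-T$. By the first expression in (7),

$$T_e(t)=\Big(\bigotimes_l(I-R_lB_l(t))\Big)T-\xi_eF_e(t).\tag{8}$$

Let $\tau_e$ be $\phi$ plus the Frobenius norm of the part of $T$ that has at least one index in $\{i,j\}$. A factor $R_lB_l$ reads only this part. Its norm is $o(1)$, and its derivatives have norm $\lesssim b$. Each entry of $T$ is counted for at most $4n$ pairs $e$. Hence

$$\|\Delta_e^{(s)}(t)\|_F\lesssim b^s\tau_e\quad(s=0,1,2),\qquad\sum_e\tau_e^2\le Cn(\|T\|_F+n\phi)^2.\tag{9}$$

Equation (8) also gives $N(\Delta_e(t))\le N(T)+C\|F_e(t)\|_F$ for every Schatten norm $N$.

*Step 2: the recursion.* Fix an even integer $q\ge1/\epsilon$. Let $\Psi(T)$ be either $\|T\|_F^q$ or $\operatorname{tr}\bar T^q$. Both are homogeneous real polynomials, so $q\Psi(T)=\sum_e\xi_eD\Psi(T)[F_e]$.

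The function $\psi_e(t)=D\Psi(T_e(t))[F_e(t)]$ is independent of $(\xi_e,H_e)$. Expand $\psi_e(H_e)$ about zero and apply (4). The constant term disappears, leaving

$$\mathbb E\Psi(T)\lesssim\mathbb E\sum_e\big|D\Psi(T)[F_e]-D\Psi(T-\xi_eF_e)[F_e]\big|+\frac1n\mathbb E\sum_e\sup_{|t|\le|H_e|}(|\psi_e'|+|\psi_e''|).\tag{10}$$

Since $\|R_l(t)\|\le n$ always, all these functions have polynomial bounds. Exceptional events therefore contribute $O(n^{-D})$ for every $D$, and we omit them. Multiplicative constants may depend on $q$, but the exponents hidden in $\lesssim$ do not.

*Step 3: the Frobenius norm.* Take $\Psi=\|\cdot\|_F^q$ and $\Lambda=\|T\|_F+n\phi$. The first sum in (10) is $\lesssim n^2\phi^2\Lambda^{q-2}$. Also,

$$|\psi_e'|+|\psi_e''|\lesssim\phi\big(\Lambda^{q-1}+b^2\tau_e\Lambda^{q-2}+b^2\tau_e^2\Lambda^{q-3}\big).$$

By (9), $\sum\tau_e\le Cn^{3/2}\Lambda$ and $\sum\tau_e^2\le Cn\Lambda^2$. Thus $\mathbb E\Lambda^q\lesssim n\phi\,\mathbb E\Lambda^{q-1}$. Hölder's inequality gives $(\mathbb E\Lambda^q)^{1/q}\lesssim n\phi$. As $q$ is arbitrary, Markov's inequality proves the first claim.

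*Step 4: the spectral norm.* Now let $\eta_l=n^{-1/2+\epsilon}$ and $\rho=n^{-3/4}$. Then $\kappa(\zeta_l)\lesssim n^{1/4}$, $\phi\lesssim\rho^2$ and $b\le n^{1/8}$. Step 3 and (9) give $\sum_e\tau_e^2\lesssim1$.

Write $\bar F_e(t)=x_ey_e^*+y_ex_e^*$. Up to conjugation and padding with zeros, $x_e=P_1(t)e_i\otimes P_3(t)e_j$, and $y_e$ is the same vector with indices $2,4$. These vectors and their first two derivatives have norm $\lesssim\rho$. For any choice of points $t=t_e$,

$$\Big\|\sum_ex_ex_e^*\Big\|\lesssim1,\qquad\Big\|\sum_ex_e^{(s)}x_e^{(s)*}\Big\|\lesssim n^{1/4}\quad(s=1,2),\tag{11}$$

and likewise for $y_e$.

To see this, put $\pi_{\alpha\alpha'}=P_1e_\alpha\otimes P_3e_{\alpha'}$. Each $x_e^{(s)}$ is a bounded combination of $\pi_{ij},\pi_{ji},\pi_{ii},\pi_{jj}$. For $s=0$ the last two coefficients are $\lesssim n^{-1/2}$. Moreover,

$$\sum_{\alpha,\alpha'}\pi_{\alpha\alpha'}\pi_{\alpha\alpha'}^*\preceq I,\qquad\Big\|\sum_\alpha\pi_{\alpha\alpha}\pi_{\alpha\alpha}^*\Big\|\le\max_\alpha\|P_1e_\alpha\|^2\lesssim n^{-3/4}.$$

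Each coordinate occurs in $n$ pairs $e$, which proves (11).

Take $\Psi=\operatorname{tr}\bar T^q$ and $\Lambda=\Psi^{1/q}+\rho$. The dimension is $O(n^2)$ and $q\ge1/\epsilon$, so $\operatorname{tr}|\bar T|^{q-s}\lesssim\Lambda^{q-s}$ for $s\le2$.

For the first sum in (10), we use the trace inequality behind the matrix Khintchine inequality [23]:

$$|\operatorname{tr}(\bar F_e\bar T^a\bar F_e\bar T^{a'})|\le\operatorname{tr}(\bar F_e^2\bar T^{q-2})\qquad(a+a'=q-2).$$

It follows from the weighted AM–GM inequality in an eigenbasis of $\bar T$. By (11), $\|\sum\bar F_e^2\|\lesssim\rho^2$. Including the Taylor remainder, the first sum is

$$\lesssim\rho^2\Lambda^{q-2}+n^2\rho^6\Lambda^{q-3}\lesssim\rho\Lambda^{q-1}.$$

For the second sum, choose maximizing points $t_e$, apply the chain rule, and expand the derivatives of $\Psi$ at $T+\Delta_e$ about $T$. Three kinds of terms result.

- *Terms $D\Psi(T)[F_e^{(s)}]$.* We have $2|y^*\bar T^{q-1}x|\le x^*|\bar T|^{q-1}x+y^*|\bar T|^{q-1}y$. By (11), their absolute values sum to $\lesssim n^{1/4}\Lambda^{q-1}$.

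- *Terms $D^2\Psi(T)[\Delta_e^{(s')},F_e^{(s)}]$ with $s+s'\le2$.* These are sums of expressions $y^*\bar T^a\bar\Delta_e^{(s')}\bar T^{a'}x$ with $a+a'=q-2$. By symmetry assume $a'\ge q/2-1$. Such an expression is $\lesssim\rho\,b^{s'}\tau_e\Lambda^{q/2-1}\|\bar T^{q/2-1}x\|$. Cauchy–Schwarz over $e$ and (11) give the bound $\rho b^2\Lambda^{q-2}$ when $s=0$, and $\rho bn^{1/8}\Lambda^{q-2}$ when $s\ge1$. Both are at most $\rho n^{1/4}\Lambda^{q-2}$.

- *Third derivatives, including the remainders.* By (9), each is $\lesssim b^2\tau_e^2\rho^2\Lambda^{q-3}$. They sum to $\lesssim n^{1/4}\rho^2\Lambda^{q-3}$.

Since $n^{1/4}/n=\rho\le\Lambda$, we obtain $\mathbb E\Lambda^q\lesssim\rho\,\mathbb E\Lambda^{q-1}$. We conclude as in Step 3. ∎

### A.3. From resolvents to singular vectors

Since $\|Z-M-H\|\le\eta$, every vector $x$ can be written as $x=P(\zeta)y$ with

$$\|y\|\le2\|x\|+\|(\bar Z-E)x\|/\eta.\tag{12}$$

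Part (c) follows from (6), (12) and Lemma 1 with $\eta=n^{-1/2+\epsilon}$.

For (a), split a unit vector of $\mathcal V_\kappa$ into its components with $z_a>2+n^{-2/3+\epsilon}$, of which there are at most $r_0$, and a remainder. For each such component take $E=z_a$ and choose $\eta$ with $\kappa(\zeta)=n^\epsilon$. For the remainder take $E=2$ and $\eta=\min\{1,n^\epsilon(\kappa/n)^{2/3}\}$. The vector is then a sum of at most $r_0+1$ terms $P(\zeta)y$ with $\|y\|\le C$ and $\kappa(\zeta)\lesssim\kappa$. Apply (5), (6) and Lemma 1.

For (b), note that leading vectors lie in $\mathcal V_\kappa$ with $\kappa\lesssim1$. If one leading argument is a row vector and the other a column vector, use (a) and

$$|Q(u,u',v,v')|\le C\sqrt n\,\|u\circ u'\|\,\|v\circ v'\|.\tag{13}$$

Otherwise it suffices to prove $\|P_1D_\alpha P_2\|\lesssim n^{-1/3}$ when $\kappa(\zeta_1),\kappa(\zeta_2)\lesssim1$. Here $D_\alpha$ is the diagonal matrix formed from row $\alpha$ of $\bar\xi$.

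Let $P^{(\alpha)}$ be defined from the minor with coordinate $\alpha$ deleted, and padded with zeros. The Schur complement formula gives $P-P^{(\alpha)}=Pe_\alpha e_\alpha^TR/R_{\alpha\alpha}$. By (5), this difference has norm $\lesssim n^{-1/3}$, and the columns of $P^{(\alpha)}$ have norm $\lesssim n^{-1/2}$. Given the minor, $P_1^{(\alpha)}D_\alpha P_2^{(\alpha)}$ is a sum of $n$ independent centered matrices of norm $\lesssim1/n$. The matrix Hoeffding inequality bounds it by $\lesssim n^{-1/2}$ w.o.p. ∎

## APPENDIX B. PROOF OF THEOREM 3

Appendices B and C are deterministic. They assume the conclusions of Theorem 5 and the gap condition. In particular, $\sigma^2\asymp\gamma$.

### B.1. Weighted estimates

For a left vector $u$, define

$$[u]^2=\sum_a\big(1+n^{2/3}(z_r-z_a)_+\big)\langle u,u_a\rangle^2,$$

and define $[v]$ similarly for right vectors. We claim that

$$\|u\|_\infty\lesssim n^{-1/3}[u],\qquad|Q(u,u',v,v')|\lesssim n^{-\omega}[u][u'][v][v'].\tag{14}$$

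Here $\omega=2/3$ in general, $\omega=7/9$ if two arguments are leading, and $\omega=5/6$ if three are.

For $\kappa=1,2,4,\ldots\le Cn$, collect the coordinates of $u$ whose weights lie in $[\kappa^{2/3},(2\kappa)^{2/3})$. This piece has norm at most $\kappa^{-1/3}[u]$. It is the row half of a vector of comparable norm in $\mathcal V_{\kappa'}$ with $\kappa'\lesssim\kappa$. The first bound now follows from Theorem 5(a).

For the second, decompose each non-leading argument in this way and assign $\kappa=1$ to leading arguments. Consider unit pieces, and put $J=\kappa_1\kappa_2\kappa_3\kappa_4$. We need $|Q|\lesssim n^{-\omega}J^{1/3}$. Theorem 5(a) gives $|Q|\lesssim J^{1/2}/n$.

- In general, (13) gives $|Q|\lesssim J^{1/4}n^{-1/2}$. Take the geometric mean of the two bounds with weights $1/3$ and $2/3$.
- With two leading arguments, Theorem 5(b) gives $|Q|\lesssim n^{-1/3}$. Use weights $2/3$ and $1/3$.
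- With three leading arguments, use $J\le Cn$.

Summing over the $O(\log^4n)$ combinations proves (14).

We also use, for matrices of rank at most $r$,

$$\|\xi\circ X\|\le C\sqrt n\max_{i,j}|X_{ij}|.\tag{15}$$

Indeed, a row basis of maximal volume expresses every row of $X$ with coefficients in $[-1,1]$. Thus $\xi\circ X$ is a sum of at most $r$ diagonal rescalings of $\xi$.

### B.2. Coordinates in which the loss is convex

Partition the SVD of $Z$ after index $r$ into $U_1,U_2,\Sigma_1,\Sigma_2,V_1,V_2$. For $w=(x,y,s)$ with $x,y\in\mathbb R^{(n-r)\times r}$ and $s\in\mathbb R^{r\times r}$, set

$$L_x=(I-x^Tx)^{1/2},\qquad\mathsf U=U_1L_x+U_2x,\qquad\mathsf V=V_1L_y+V_2y,$$

$$X(w)=\mathsf U(\mathsf U^TZ\mathsf V+s)\mathsf V^T.$$

This map is holomorphic and bounded on the complex Euclidean ball $\|w\|\le1/2$, so its derivatives are bounded on a smaller ball. Also,

$$\|DX(0)w\|_F^2=\|s\|_F^2+\sum_{b\le r<a}z_b^2(x_{ab}^2+y_{ab}^2).$$

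It is therefore bi-Lipschitz on a ball of constant radius. It covers every rank-$r$ matrix within a constant distance of $X^\circ$, since the column and row spaces of such a matrix have bases of the form $\mathsf U,\mathsf V$.

Write $f(w)$ for $f(X(w))$. Then $2f_0(w)=\|Z\|_F^2+\|s\|_F^2-\|\mathsf U^TZ\mathsf V\|_F^2$. The Hessian of $f_0$ at zero defines the norm

$$\|w\|_*^2=\|s\|_F^2+\sum_{b\le r<a}z_b\big((z_b-z_a)(x_{ab}^2+y_{ab}^2)+z_a(x_{ab}-y_{ab})^2\big).$$

Consequently,

$$c\gamma\|w\|^2\le\|w\|_*^2\le C\|w\|^2,\qquad\min_{w\ne0}\frac{\|w\|_*^2}{\|DX(0)w\|_F^2}=1-\theta.\tag{16}$$

**Lemma 2.** *The holomorphic extension of $f_0$ satisfies $|f_0(w)-f_0(0)|\le C\|w\|_*^2$ for $\|w\|\le1/2$. For small real $w$,*

$$f_0(w)-f_0(0)=\big(\tfrac12+O(\|w\|)\big)\|w\|_*^2.$$

*Proof.* Put $\Gamma_1=\Sigma_1-z_rI$, $\Gamma_2=z_rI-\Sigma_2$ and $N=L_xL_y+x^Ty$. The matrices $x-y$, $x\Gamma_1^{1/2}$, $y\Gamma_1^{1/2}$, $\Gamma_2^{1/2}x$ and $\Gamma_2^{1/2}y$ all have Frobenius norm $O(\|w\|_*)$. We expand $\operatorname{tr}(GG^T)$ for

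$$G=\mathsf U^TZ\mathsf V=z_rN+L_x\Gamma_1L_y-x^T\Gamma_2y.$$

Terms containing $x^T\Gamma_2y$ are $O(\|w\|_*^2)$. With $\Pi_x=\binom{L_x}{x}\binom{L_x}{x}^T$,

$$\operatorname{tr}NN^T=r-\tfrac12\operatorname{tr}(\Pi_x-\Pi_y)^2=r+O(\|x-y\|_F^2).$$

The remaining terms are

$$2z_r\operatorname{tr}\Gamma_1(L_y^2L_x^2+L_yy^TxL_x)+\operatorname{tr}(\Gamma_1L_y^2\Gamma_1L_x^2).$$

Substitute $L_x^2=I-x^Tx$ and $xL_x=(I-xx^T)^{1/2}x$, and likewise for $y$. Every nonconstant term then contains two factors from $x\Gamma_1^{1/2}$ and $y\Gamma_1^{1/2}$. This proves the first claim. Cauchy's estimate on the complex line through $w$ proves the second. ∎

**Lemma 3.** *On $\mathcal B=\{w:\|w\|_*\le n^{-0.35}\}$, uniformly $D^2f(w)[h,h]=(1+o(1))\|h\|_*^2$. The function $f$ has exactly one critical point $\hat w$ in $\mathcal B$, and $\|\hat w\|_*\lesssim n^{-1/2}$.*

*Proof.* By the gap condition, $\|w\|$ and the weighted norms of the columns of $U_2x$ and $V_2y$ are all $\l Lesssim n^{1/3}\|w\|_*$.

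Expand $\langle\xi\circ X(w),X(w)\rangle$ at zero. Its linear terms are values of $Q$ with at least three leading arguments. Its quadratic terms have at least two. By (14),

$$|Df(0)h|\lesssim n^{-1/2}\|h\|_*,\qquad\big|D^2f(0)[h,h]-\|h\|_*^2\big|\lesssim n^{-1/9}\|h\|_*^2.$$

On the complex ball $\|w\|_*\le n^{-1/3-\epsilon}$ we have $\|w\|=o(1)$. There, Lemma 2 and (14) give $|f(w)-f_0(0)|\lesssim n^{-2/3}$. By Cauchy's estimate, $D^3f$ has norm $\lesssim n^{1/3}$ with respect to $\|\cdot\|_*$ on the ball of half the radius.

Since $1/3<0.35$, the Hessian claim follows. Strong convexity and the gradient bound give $\hat w$. ∎

Thus $\hat X=X(\hat w)$ is a local minimizer, and (16) gives $\|\hat X-X^\circ\|_F\lesssim n^{-1/6}$. By Theorem 5(a) and (14), the entries of $\mathsf U$ and $\mathsf V$ at $\hat w$ are $\lesssim n^{-1/2}$. Hence $\hat X$ is flat.

### B.3. There is no other flat local minimizer

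Let $X$ be a flat local minimizer. Put $\mu=n^{0.01}$ and $Z_X=Z-\xi\circ X$, so that $\nabla f(X)=X-Z_X$. By (15), $\|Z_X-Z\|\le C\mu n^{-1/2}$.

If $X$ had rank less than $r$, every rank-one variation would be feasible, forcing $Z_X=X$. This contradicts $z_r\ge2-o(1)$. So $X$ has rank $r$. By stationarity, the singular triples of $X$ and $Z_X-X$ together form an SVD of $Z_X$.

Let $(\lambda,u,v)$ be the smallest nonzero singular triple of $X$. Take unit vectors $a,b$ orthogonal to its column and row spaces, and put $\Delta=av^T+ub^T$. The curve $X+t\Delta+t^2ab^T/\lambda$ is feasible. Second-order optimality along it gives

$$a^TZ_Xb\le\lambda\big(1+\tfrac12\langle\xi\circ\Delta,\Delta\rangle\big).\tag{17}$$

First choose $(a,b)$ in the span of the $2r+1$ leading pairs. This is possible because there are only $2r$ orthogonality constraints. Then $a^TZb\ge z_{2r+1}$. The right side of (17) is at most $\lambda/p$, so $\lambda\ge c$.

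Flatness now gives $\|u\|_\infty,\|v\|_\infty\le C\mu n^{-1/2}$. By (13), $|\langle\xi\circ\Delta,\Delta\rangle|\lesssim\mu n^{-1/2}$. A second use of (17) yields $2-\lambda\lesssim\mu n^{-1/2}$.

Therefore every singular pair $x$ of $Z_X$ with singular value at least $\lambda$ satisfies $\|(\bar Z-E)x\|\lesssim\mu n^{-1/2}$ for some $E\in[2,C_0]$. So do the leading pairs of $Z$. By Theorem 5(c), on any four of these pairs,

$$|Q|\lesssim\mu^4n^{-3/4}=n^{-0.71}.\tag{18}$$

If $\|Z_X-X\|>\lambda$, apply (17) and (18) to the top singular pair of $Z_X-X$. In either case, $\|Z_X-X\|-\lambda\lesssim n^{-0.71}$. Thus $X$ is a best rank-$r$ approximation of $Z_X$ up to an error $\lesssim n^{-0.71}$ in squared Frobenius distance. Using (18) once more,

$$f_0(X)-f_0(X^\circ)=\tfrac12\|X-Z_X\|_F^2-\tfrac12\|X^\circ-Z_X\|_F^2+\langle\xi\circ X,X^\circ-X\rangle\lesssim n^{-0.71}.$$

The matrix $X^\circ$ is also a best rank-$r$ approximation of $X^\circ+(Z-X^\circ)/\theta$. Expanding this fact gives

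$$2\big(f_0(X)-f_0(X^\circ)\big)\ge(1-\theta)\|X-X^\circ\|_F^2.$$

Hence $X=X(w)$ with $\|w\|=o(1)$. Lemma 2 gives $\|w\|_*\lesssim n^{-0.355}$, so $w\in\mathcal B$. By Lemma 3, $w=\hat w$. ∎

## APPENDIX C. PROOF OF THEOREM 4

Write $X_k=X^{(k)}$ and $Y_k=Y^{(k)}$. Only the unobserved entries of $X_0$ enter the algorithm, so we may take $X_0=0$. Let $\Pi$ be the orthogonal projection onto the tangent space at $X^\circ$. By Theorem 5(b),

$$\|\Pi(\xi\circ\Pi N)\|_F\lesssim n^{-1/3}\|N\|_F.\tag{19}$$

We repeatedly use the identity $N_{\mathcal S^c}=(1-p)N-p\,\xi\circ N$.

### C.1. The first $O(\log n)$ iterations

If $e_+=j(e+\beta\nu)$ and $\nu_+=e_+-e$, direct expansion gives

$$(1-j)e_+^2+j\nu_+^2=j\big((1-j)e^2+j\beta^2\nu^2\big).\tag{20}$$

For a sequence $a_k$, write $\tilde a_k=a_k+\beta_k(a_k-a_{k-1})$. Define $t_0=0$, $t_1=p$ and $t_{k+1}=p+(1-p)\tilde t_k$. Applying (20) with $j=1-p$ gives $|1-t_k|\le(1-p)^{k/2}$. Together with $t_2\ge p+p(1-p)$, this shows that $t_k\ge p+c$ for $k\ge2$.

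Put $\Delta_k=X_k-t_kX^\circ$, so that $\Delta_0=\Delta_1=0$. For $k\ge1$,

$$Y_k=\big[t_{k+1}X^\circ+p(Z-X^\circ)\big]+(\tilde\Delta_k)_{\mathcal S^c}-p\tilde t_k\,\xi\circ X^\circ.$$

The bracketed matrix has a gap of constant size after its $r$-th singular value. By (15), the last term has spectral norm $\lesssim n^{-1/2}$.

Choose $K=O(\log n)$ with $(1-p)^{(K-1)/2}\le1/n$. Suppose that $\|\Delta_l\|_F\le n^{-2/5}$ for $l\le k<K$. Since $X_l$ and $t_lX^\circ$ lie on the rank-$r$ manifold for $l\ge1$, the normal part of $\Delta_l$ is $O(\|\Delta_l\|_F^2)$. For $e_k=\Pi\Delta_k$, equations (2) and (19) give

$$e_{k+1}=\big(\mathcal J+O((1-p)^{k/2})\big)\tilde e_k+b_k,\qquad\|b_k\|_F\lesssim n^{-1/2}.$$

Here $\mathcal J=(1-p)D\mathcal P_r(X^\circ+p(Z-X^\circ))$. On the tangent space it is symmetric, with spectrum in $[\frac{1-p}{1+p},1]$.

With $\nu_k=e_k-e_{k-1}$, set

$$N_k=\big(\langle e_k,(I-\mathcal J)e_k\rangle+\langle\nu_k,\mathcal J\nu_k\rangle\big)^{1/2}+\|e_k\|_F/K.$$

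Applying (20) in an eigenbasis of $\mathcal J$ yields

$$N_{k+1}\le\big(1+C/K+CK(1-p)^{k/2}\big)N_k+C\|b_k\|_F.$$

The product of these factors over $k\le K$ is $\exp(O(\log^2K))=n^{o(1)}$. Hence $\|\Delta_{k+1}\|_F\lesssim n^{-1/2}$, which closes the induction. Both $X_{K-1}$ and $X_K$ therefore have coordinates of norm $\lesssim n^{-1/2}$.

### C.2. Arbitrary momentum

Define $(N,N')=p^{-1}\langle N_{\mathcal S^c},N'_{\mathcal S^c}\rangle$ and $|N|^2=(N,N)$. On $\mathcal B$ we have $\|w\|=o(1)$, so (19) gives

$$|DX(w)h|^2=\Big(\frac{1-p}p+o(1)\Big)\|DX(0)h\|_F^2.\tag{21}$$

Since $DX(w)=DX(0)+o(1)$ there, also $|X(w)-X(w')|\asymp\|w-w'\|$ on $\mathcal B$. Write $X_k=X(w_k)$ and set

$$d_k=X_k-X_{k-1},\qquad\delta_k=f(w_k)-f(\hat w),\qquad\mathcal E_k=\delta_k+\tfrac12|d_k|^2.$$

Suppose that $w_{k-1},w_k\in\mathcal B$ and $\mathcal E_k\le\mathcal E_K\lesssim1/n$, as holds for $k=K$. We have

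$$Y_k-X_k=-p\nabla f(X_k)+\beta_k(d_k)_{\mathcal S^c}.$$

Its spectral norm is at most $pz_{r+1}+o(1)$, whereas the $r$-th singular value of $X_k$ is $z_r-o(1)$. Adding only its normal part to $X_k$ therefore gives a matrix with a constant gap whose truncation is $X_k$. By Lemma 3, its tangential part has norm $O(\sqrt{\mathcal E_k})$. It follows that $\|d_{k+1}\|_F\le C\sqrt{\mathcal E_k}$ and $w_{k+1}\in\mathcal B$.

The matrix $X_{k+1}$ minimizes $f(X)+\frac12|X-\tilde X_k|^2$ under the rank constraint. With $a_k=d_{k+1}-\beta_kd_k$, stationarity reads

$$Df(w_{k+1})h=-(DX(w_{k+1})h,a_k).\tag{22}$$

Take $h=w_{k+1}-w_k$. Lemma 3, (16) and the expansion $DX(w_{k+1})h=d_{k+1}+O(\|h\|^2)$ give

$$\delta_k-\delta_{k+1}\ge(d_{k+1},a_k)-C|d_{k+1}|^2|a_k|+c\gamma|d_{k+1}|^2.$$

Now $2(d_{k+1},a_k)=|d_{k+1}|^2+|a_k|^2-\beta_k^2|d_k|^2$, and $|d_{k+1}|^2=o(\gamma)$. Therefore

$$\mathcal E_k-\mathcal E_{k+1}\ge\tfrac12(1-\beta_k^2)|d_k|^2+\tfrac14|a_k|^2+c\gamma|d_{k+1}|^2.\tag{23}$$

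This closes the induction. Strong convexity and (22) also give $|a_k|^2\ge c\gamma\delta_{k+1}$. Thus $(1+c\gamma)\mathcal E_{k+1}\le\mathcal E_k$. Since $\|X_k-\hat X\|_F^2\le C\mathcal E_k/\gamma$ and $\mathcal E_K=o(\gamma)$, part (a) follows.

### C.3. Acceleration

Let $\beta=(1-\sigma)/(1+\sigma)$, so that $\sigma\le1-\beta\le2\sigma$. We add the usual position–velocity term

$$I_k=(DX(w_k)(w_k-\hat w),d_k).$$

It satisfies $\sigma|I_k|\le C\mathcal E_k$. By (22) and convexity,

$$I_{k+1}\le-\delta_{k+1}+\beta I_k+C|d_{k+1}||d_k|.$$

Moreover, $(1-\beta)|I_k|\le C(\sqrt{\delta_{k+1}}+|d_{k+1}|)|d_k|$ and $|d_{k+1}|\le|a_k|+|d_k|$. Hence

$$I_{k+1}-I_k\le-\tfrac12\delta_{k+1}+C(|d_k|^2+|a_k|^2).$$

By (23), $\mathcal E_k-\mathcal E_{k+1}\ge c\sigma(|d_k|^2+|a_k|^2)$. For a small constant $c'>0$, the quantity $\mathcal E_k+c'\sigma I_k$ is therefore comparable to $\mathcal E_k$ and decreases by at least $c\sigma\mathcal E_{k+1}$ in step $k$. This proves (b).

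### C.4. Exact local rates

Let $\mathcal H=D^2f(\hat w)$, and let $\mathcal G$ be the quadratic form (21) at $\hat w$. Linearizing (22) for constant $\beta$ gives the modes

$$e_{k+1}=j\big((1+\beta)e_k-\beta e_{k-1}\big),$$

where $j\in(0,1)$ ranges over the eigenvalues of $(\mathcal G+\mathcal H)^{-1}\mathcal G$.

By Lemma 3, (16) and (21), the smallest eigenvalue of $\mathcal G^{-1}\mathcal H$ is $(1+o(1))p(1-\theta)/(1-p)$. The largest $j$ is thus $1-\sigma_*^2$, with $\sigma_*=(1+o(1))\sigma$.

The rest is the scalar calculation behind Theorem 1. The larger root modulus of $t^2-j(1+\beta)t+j\beta$ increases with $j$, so take $j=1-\sigma_*^2$. For $\beta=0$ this modulus is $j$.

For $\beta\in[0,1]$, real roots lie in $[0,1)$ and satisfy $(1-t_+)(1-t_-)=\sigma_*^2$. Nonreal roots require $\beta>(1-\sigma_*)/(1+\sigma_*)$ and have modulus $\sqrt{j\beta}$. The optimal rate is therefore $1-\sigma_*$, attained at the double root. Finally, for $\beta=(1-\sigma)/(1+\sigma)$ the roots are

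$$\frac{j\pm\sqrt{j(\sigma^2-\sigma_*^2)}}{1+\sigma}=1-\sigma+o(\sigma).$$

This proves (c). ∎

## APPENDIX D. PROOF OF THEOREM 6

The outlier locations are classical [25], and we adapt the eigenvalue sticking argument of [26]. Use the notation of Appendix A.1, where the diagonal entries of $D$ are the nonzero numbers $\pm s_a$.

For real $E$ outside the spectrum of $\bar H$, compare the two Schur complements of

$$\begin{pmatrix}\bar H-E&\Theta\\\Theta^T&-D^{-1}\end{pmatrix}.$$

They show that adding $\bar M$ to $\bar H$ changes the number of eigenvalues above $E$ by

$$n_-\big(D^{-1}+\Theta^TR_H(E)\Theta\big)-n_-(D^{-1}),\tag{24}$$

where $n_-$ counts negative eigenvalues.

For fixed $E=g(s)$ with $s>1$, Theorem 2(a,b) gives $\Theta^TR_H(E)\Theta\to-I/s$. If $s$ differs from every $s_a$, then (24) equals the number of $s_a>s$. Together with $\|Z-M-H\|=o(1)$ and $z_{r+1}\ge2-o(1)$, this proves (a).

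For (b), let $\eta=n^{-0.65}$. Suppose that $|E-2|\le\eta$ and that $E$ is at distance at least $n^{-0.9}$ from the spectrum of $\bar H$. The spectral theorem and Theorem 2(a) give, uniformly in such $E$,

$$\big\|\Theta^T(R_H(E)-R_H(E+\mathrm i\eta))\Theta\big\|\le(1+\eta n^{0.9})\big\|\operatorname{Im}\Theta^TR_H(E+\mathrm i\eta)\Theta\big\|\le Cn^{0.25}\sqrt\eta=o(1).$$

Thus $\Theta^TR_H(E)\Theta=-I+o(1)$. Since no $s_a$ equals $1$, (24) equals $r_+$.

By Theorem 2(c), with probability tending to one we may apply this count at $E=h_l\pm n^{-0.9}$ for $l=j,j+1$. Hence $|z_{r_++l}-h_l|\le2n^{-0.9}$ for these $l$. It follows that $z_r\to2$ in probability and $(2n)^{2/3}\gamma\to\mathfrak a_j-\mathfrak a_{j+1}$ in distribution. This limit is almost surely positive, which gives the gap condition. Substitution into Definition 2 proves (b). ∎
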